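# Every Approximation Guarantee Survives Noisy Ordinal Queries, and Exactness Survives in Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bianchi and Penna studied clustering when distances cannot be read and only *sums* of distances can be *compared*, either exactly (at high cost) or with persistent errors (at low cost). They asked which guarantees remain possible. We answer this question for all problems whose objective is a sum of $m$ unknown positive weights. Any polynomial-time $\alpha$-approximation algorithm for known weights yields an $\alpha(1+\epsilon)$-approximation that uses $m\,(\epsilon^{-1}\log m)^{O(1)}$ noisy comparisons, no exact ones, and time polynomial in $m$ and $1/\epsilon$. This holds although comparisons do not determine the weights even approximately, and the comparisons we make do not depend on the problem. Any polynomial-time *exact* algorithm yields an exact ordinal algorithm for all $(1+1/\mathrm{poly}(m))$-*stable* instances. Stability cannot be dropped. Assuming the hardness of Learning with Errors, there is a problem that is solvable in polynomial time for all known weights, but not from exact comparisons of arbitrary sums.

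**Keywords:** ordinal queries; stable instances; approximation algorithms; clustering; noisy queries; learning with errors

## 1. Introduction

Many optimization problems ask for a feasible set of elements of minimum total weight. In $k$-medoids clustering, for example, the elements are pairs of points, the weights are distances, and a solution consists of the pairs joining each point to its medoid. When the weights express human judgments, their values are often unavailable. One can only ask which of two things is larger.

Bianchi and Penna [1] proposed a model in which an algorithm compares the total weights of two arbitrary sets, using either a costly exact oracle or a cheap noisy one. They showed how to run in this model the algorithm of [2], which solves stable clustering instances. That algorithm is a natural fit, since it only ever compares sums of distances.

Most strong algorithms are different. They solve linear or semidefinite programs, so they need numbers, and comparisons do not supply numbers. Three elements of weights $1,1,x$ give the same answers for every $x\in(1,2)$. This leads to the following questions:

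*Does every guarantee that is efficiently achievable with known weights remain efficiently achievable with ordinal queries?*

*Is stability needed only to overcome NP-hardness, or also to overcome the lack of numbers?*

### 1.1. Our Contribution

We show that (i) every approximation ratio is preserved, up to a factor $1+1/\mathrm{poly}(m)$, (ii) exact solvability is preserved in stable instances, and (iii) under a standard assumption, exact solvability is not preserved in general.

#### 1.1.1. Our Model

We use the oracles of [1] over an arbitrary set of $m$ weighted elements (see Section 2).

1. *Ordinal information.* A query names two sets and returns the heavier one. Elements cannot be repeated or scaled.
2. *Errors.* A low-cost answer is wrong with probability at most $p<1/2$, and never changes. A high-cost answer is correct.
3. *Efficiency.* Algorithms must run in polynomial time. They may call a given algorithm for known weights as a black box.

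#### 1.1.2. Algorithms and Bounds

Our algorithms have two phases, and only the first one makes queries. Table 1 summarizes the results.

- In Section 3 (Phase 1), we compute a *survey* of the weights. It assigns each of the $2^m$ sets to one of nearly linearly many sorted representatives. A set and its representative have almost the same weight under *every* weight vector consistent with the answers (Theorem 1).
- In Section 4 (Phase 2), we show that a survey can replace the weights.
  - Approximation ratios transfer, also for algorithms that require metric weights (Theorem 2). For minimization over unrestricted weights, a ratio $\alpha\ge 1+1/\mathrm{poly}(m)$ transfers with no loss at all (Corollary 1).
  - For $k$-medoids on *arbitrary* metrics, we obtain the ratio $2+\epsilon$ of [3], or the ratio $1+2/e+\epsilon$ of the preprint [4], from $\tilde O(n^2)$ noisy comparisons. For reference, local search, which is naturally ordinal, gives $3+\epsilon$ [5]. Likewise, we obtain $0.878$ for Max-Cut [6] and a ratio below $3/2$ for metric TSP [7].
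  - Stable instances are solved exactly. This holds for all polynomial-time solvable problems, and for NP-hard problems with a suitable rounding scheme (Theorem 3).
- In Section 5, we construct a polynomial-time solvable problem that cannot be solved exactly in polynomial time from ordinal queries, unless Learning with Errors (LWE) is easy (Theorem 4).

**Table 1.** What polynomial-time algorithms achieve with ordinal queries. Here $m$ is the number of elements.

| With known weights | With ordinal queries | High-cost | Low-cost |
|---|---|---|---|
| Ratio $\alpha$ | Ratio $\alpha(1+\epsilon)$ | $0$ | $m(\epsilon^{-1}\log m)^{O(1)}$ |
| Ratio $\alpha\ge1+1/\mathrm{poly}(m)$, all weights | Ratio $\alpha$ | $0$ | $\mathrm{poly}(m)$ |
| Exact | Exact if $(1+\delta)$-stable | $0$ | $m(\delta^{-1}\log m)^{O(1)}$ |
| Exact | Not exact in general (under LWE) | any | any |

All algorithms succeed with probability at least $1-1/m$.

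#### 1.1.3. Techniques and Relation to Prior Work

The distinction between high-cost and low-cost operations comes from [8], which approximates optimal matroid bases. Clustering from noisy comparisons of single distances is studied in [9,10]. Balcan, Vitercik and White [11] learn to predict comparisons between sets drawn from a distribution. A survey must be accurate on every set, including the unknown optimum.

The closest general results concern exact comparisons. Building on inference dimension [12], Cohen-Addad et al. [13] show that $\tilde O(m^2)$ comparisons of feasible solutions identify the optimum of any problem, possibly in exponential time. They give efficient algorithms for several specific problems, and a reduction from optimization to certification. They also handle integer weights bounded by $B$, by exploiting exact ties, and can sort all subset sums in time $\mathrm{poly}(m,B)$. Fox and Woodruff [14] solve weighted minimum cut from comparisons of cuts. The oracle of [1] is stronger than the one in [13], since it accepts infeasible sets. For this oracle we obtain a polynomial-time reduction for every problem and for arbitrary real weights. Our hardness result applies to both oracles.

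Phase 1 adapts the trimmed lists used in approximation schemes for subset sum, which go back to Ibarra and Kim [15]. The main new ingredient is a volume argument showing that the lists stay short even if we trim only when the answers *prove* that two sums are close. Phase 2 uses an approximation algorithm inside the ellipsoid method, as Carr and Vempala do [16]. The improvement step for stable instances follows [2,17,18]. The lower bound adds coordinates that check a linear hash of each query. The hash vanishes approximately on feasible solutions, and any other informative query would need more elements than exist.

## 2. Model and Preliminary Definitions

Let $E$ be a set of $m\ge2$ elements with unknown weights $w_e>0$. For a vector $u$ and a set $A\subseteq E$, write $u(A)=\sum_{e\in A}u_e$.

An instance consists of an implicitly described family $\mathcal F\subseteq2^E$ of feasible solutions and a cone $\mathcal W\subseteq\mathbb R^E_{\ge0}$ of admissible weights, with $w\in\mathcal W$. The cone is given by polynomially many rational inequalities. Examples are all non-negative vectors and all metrics. The goal is to minimize $w(x)$ over $x\in\mathcal F$.

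An *$\alpha$-approximation algorithm for known weights* receives a positive rational $u\in\mathcal W$ and returns $x\in\mathcal F$ with $u(x)\le\alpha\min_{y\in\mathcal F}u(y)$. All numerical parameters are rational.

### 2.1. Stable Instances

**Definition 1** ($\gamma$-stability [19])**.** *An instance is $\gamma$-stable, for $\gamma\ge1$, if some $y^*\in\mathcal F$ satisfies*
$$w(x\setminus y^*)>\gamma\, w(y^*\setminus x)\qquad\text{for all }x\in\mathcal F\setminus\{y^*\}.$$

Equivalently, $y^*$ remains the unique optimum when each weight is divided by an arbitrary factor in $[1,\gamma]$.

### 2.2. Comparisons and Errors

The exact oracle $O_H(A,B)$ returns $+1$ if $w(A)>w(B)$, and $-1$ otherwise. The noisy oracle $O_L(A,B)$ differs from it with probability at most a constant $p<1/2$. Errors are independent for different pairs of sets, and they are persistent.

In [1], queries are subsets of $X\times X$, so they may contain the pairs $(x,x)$, which have length zero. We keep this feature and allow queries to contain a few *blanks*, that is, known elements of weight zero outside $E$.

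### 2.3. Performance Evaluation

As in [1,8], an algorithm has *high-low cost* $O\langle h,l\rangle$ if it makes $O(h)$ calls to $O_H$ and $O(l)$ calls to $O_L$. Polynomial time means polynomial in the description of the instance. There is no dependence on the magnitude of $w$.

### 2.4. Two Algorithmic Tools

**Lemma 1** (removing errors)**.** *An algorithm making at most $N$ calls to $O_H$ on subsets of $E$ can be simulated, with probability at least $1-1/m$, at high-low cost $O\langle0,N\log(Nm)\rangle$. This uses $O(\log\log(Nm))$ blanks.*

**Proof.** When an ordered pair $(A,B)$ is first requested, take the majority of $O_L(A\cup R,B)$ over $\Theta(\log(Nm))$ distinct non-empty sets $R$ of blanks, and store it. Each such query determines $A$, $B$ and $R$, so it has not been asked before. By Hoeffding's inequality, the majority is wrong with probability at most $1/(Nm)$, whatever happened earlier. A union bound completes the proof. □

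**Remark 1.** *Bianchi and Penna considered padding of this kind and chose to avoid it, because padded queries may collide with other queries [1, Observation 1]. Blanks prevent such collisions. Our theorems are of interest already for exact comparisons, and we use only $O_H$ from now on.*

The second tool is the ellipsoid method for rational polyhedra.

**Lemma 2** (cutting planes [20, Chapter 6])**.** *Consider a procedure that, given a rational $u\in\mathbb R^m$, either gives up or returns a linear inequality of encoding length at most $\varphi$ that $u$ violates. With $\mathrm{poly}(m,\varphi)$ time and calls, one can either make the procedure give up or collect from it a system of inequalities that has no solution.*

## 3. Phase 1: Surveying the Weights

Each answer gives a weak inequality, $u(A)\ge u(B)$ or $u(A)\le u(B)$, that holds for $u=w$. Let $K$ be the cone of all $u\ge0$ that satisfy the inequalities collected so far. It contains $w$ and only shrinks. Hence a statement that holds on $K$ at some point remains true later.

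**Definition 2** (survey)**.** *An $\epsilon$-survey consists of such a cone $K$, a list of sets $R_1,\dots,R_M$, and a polynomial-time map $\mathrm{rep}$ from subsets of $E$ to this list. For every $u\in K$ we require $u(R_1)\le\dots\le u(R_M)$ and*
$$\frac{u(A)}{1+\epsilon}\le u(\mathrm{rep}(A))\le(1+\epsilon)\,u(A)\qquad\text{for all }A\subseteq E.\tag{1}$$

**Theorem 1.** *For $\epsilon\in(0,1]$, an $\epsilon$-survey can be computed deterministically in time $\mathrm{poly}(m,1/\epsilon)$ with $O(m\epsilon^{-7}\log^7(m/\epsilon))$ exact comparisons. Hence it can be computed at high-low cost $O\langle0,\,m\epsilon^{-7}\log^8(m/\epsilon)\rangle$.*

### 3.1. Warm-Up: The Weights Cannot Be Learned

**Example 1.** *Take $m/3$ triples, where triple $i$ has weights $100^i\cdot(1,1,x_i)$ with $x_i\in\{4/3,5/3\}$. A comparison is decided by the heaviest triple whose contribution does not cancel, and the sign of that contribution does not depend on $x_i$. So these $2^{m/3}$ vectors give identical answers to all queries.*

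Thus $K$ may remain wide in many directions. A survey does not tell us the weight of a set. It tells us that the *function* $u\mapsto u(A)$ on $K$ is close to one of few known functions.

Throughout this section, $\ell=\lceil6/\epsilon\rceil$.

### 3.2. Grouping the Elements

We first apply merge sort, so that $u_1\le\dots\le u_m$ on $K$. We then divide the elements into *groups* of consecutive elements, in rounds.

> **One round of grouping.** Let $a$ be the first element not yet grouped.
> 1. If $a+\ell>m$, make every remaining element a singleton group and stop.
> 2. Find by a linear scan the least $b\ge a+\ell+1$ such that either $b+\ell-1>m$, or the oracle reports that $\{b,\dots,b+\ell-1\}$ is heavier than $\{a,\dots,a+\ell\}$.
> 3. Make $\{a+\ell,\dots,b-1\}$ a group. Make the other elements from $a$ to $\min(b+\ell-1,m)$ singleton groups.

All rounds together use at most $m$ comparisons. Call the groups $G_1,G_2,\dots$ in increasing order. Let
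$$\rho=\ell\lceil\log_2(m\ell)\rceil,\qquad d=(2\ell+1)(\rho+1).$$
The *window* of $G_j$ consists of the groups $G_i$ with $j-d<i\le j$.

**Lemma 3.** *The following hold for every $u\in K$.*

1. *Weights in the same group differ by a factor of at most $1+1/\ell$.*
2. *For $e\in G_j$, the groups before the window of $G_j$ have total weight at most $u_e/\ell$.*

**Proof.** Suppose the group $\{a+\ell,\dots,b-1\}$ has more than one element. Then the scan passed $b-1$, so $\ell u_{b-1}\le(\ell+1)u_{a+\ell}$. This proves the first claim.

In every round except the last, the oracle stops the scan, so $\ell u_{b+\ell-1}\ge(\ell+1)u_a$. A round creates at most $2\ell+1$ groups. Hence at least $\rho$ complete rounds lie between $e$ and any element $f$ before the window. Therefore $u_f\le(1+1/\ell)^{-\rho}u_e\le u_e/(m\ell)$. Summing over $f$ proves the second claim. □

We split each group into *chunks* of sizes $1,2,4,\dots$, continuing as long as possible, and one chunk for the remainder. Every number between zero and the size of the group is then a sum of chunk sizes. A window contains at most $\Delta=d\lceil1+\log_2m\rceil$ chunks.

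### 3.3. Trimming with Proofs

Let $\tau=1/(\ell\Delta)$. Classical trimming discards a set $S$ if $w(S)\le(1+\tau)w(S')$ for the preceding set $S'$. We cannot ask this question, so we discard $S$ only if the inequality follows from the answers.

> **Ordinal trimming for a chunk $C\subseteq G_j$.** Start with the list $(C)$. For every other chunk $C'$ in the window of $G_j$:
> 1. **Merge.** Using comparisons, merge the list with the copy obtained by adding $C'$ to each of its sets.
> 2. **Trim.** Keep the first set and scan the others in order. Let $S'$ be the last set kept. If $u(S)\le(1+\tau)u(S')$ for *all* $u\in K$, discard $S$ and store a pointer from $S$ to $S'$. Otherwise keep $S$.

The test is a linear program. The list is always sorted for every $u\in K$.

It is not clear that the list stays short. Each retained set may be justified by a different vector $u$, and none of these need resemble $w$. The next lemma shows that convexity limits this effect to a factor of the dimension.

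**Lemma 4** (short chains)**.** *Let $K$ be a polyhedral cone, let $\tau\in(0,1]$, and let $S_1,\dots,S_T$ be unions of sets from a fixed collection of at most $\Delta$ disjoint sets. Suppose that:*

1. *every $u\in K$ satisfies $0\le u(S_1)\le\dots\le u(S_T)\le\Lambda\,u(S_1)$;*
2. *for every $t<T$, some $u\in K$ satisfies $u(S_{t+1})>(1+\tau)u(S_t)$.*

*Then $T\le1+6\Delta\ln(\Lambda)/\tau$.*

**Proof.** Assume $T\ge2$. Let $V$ be the image of $K$ under $u\mapsto(u(S_1),\dots,u(S_T))$. It is a polyhedral cone of some dimension $r$ with $1\le r\le\Delta$. We measure volume in its linear span. By the first assumption, the sets $P_t=\{v\in V:v_t\le1\}$ are bounded, have dimension $r$, and satisfy
$$P_1\supseteq P_2\supseteq\dots\supseteq P_T\supseteq P_1/\Lambda .$$

Fix $t<T$. The polytope $P_t$ is a pyramid with apex $0$ and base $B=\{v\in V:v_t=1\}$. The second assumption gives $v^*\in B$ with $v^*_{t+1}>1+\tau$. Consider
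$$B'=\Big(1-\frac1r\Big)B+\frac1r\,v^*\subseteq B.$$
The pyramid over $B'$ occupies a fraction $(1-1/r)^{r-1}\ge1/e$ of $P_t$ (all of it if $r=1$).

Since $v_{t+1}\ge1$ on $B$, we have $v_{t+1}\ge1+\tau/r$ on $B'$. So the fraction of this smaller pyramid that lies in $P_{t+1}$ is at most $(1+\tau/r)^{-r}\le1/(1+\tau)$. Consequently,
$$\mathrm{vol}(P_{t+1})\le\Big(1-\frac{\tau}{e(1+\tau)}\Big)\mathrm{vol}(P_t)\le e^{-\tau/6}\,\mathrm{vol}(P_t).$$
Multiplying over $t$ gives $\Lambda^{-r}\le e^{-(T-1)\tau/6}$, which proves the bound. □

### 3.4. Putting Things Together (Proof of Theorem 1)

We run ordinal trimming for each of the at most $m$ chunks. The representatives are the empty set and all sets in the final lists. We sort them by merge sort.

*Cost.* Every set $S$ in a list for $C$ contains $C$. By Lemma 3, it satisfies $u(C)\le u(S)\le2m\,u(C)$ on $K$. So Lemma 4 applies after each trimming step with $\Lambda=2m$, and the list has length $T=O(\ell\Delta^2\log m)$. All merges together use $O(m\Delta T)$ comparisons, which dominates the other steps. Since $\Delta=O(\ell^2\log^2(m\ell))$, this is $O(m\ell^7\log^7(m\ell))$.

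*Accuracy.* Set $\mathrm{rep}(\emptyset)=\emptyset$. For a non-empty $A$, let $G_j$ be the last group that meets $A$. We transform $A$ in three steps.

1. Delete its elements before the window of $G_j$.
2. In each group, replace its elements by a union of chunks of the same size. Let $C\subseteq G_j$ be one of the chunks used.
3. Replay ordinal trimming for $C$. Start from $C$, add each chunk that is used when its turn comes, and follow the pointer whenever the current set is discarded.

The result is $\mathrm{rep}(A)$. Fix $u\in K$. By Lemma 3, each of the first two steps changes the weight by a factor of at most $1+1/\ell$. By induction on the chunks, the third step changes it by a factor of at most $(1+\tau)^\Delta\le e^{1/\ell}$. The total factor is at most $e^{3/\ell}\le1+\epsilon$. This proves (1). □

## 4. Phase 2: Optimizing from a Survey

We cannot run a given algorithm on $w$. Instead, we run it on several vectors in $K$, until every vector in $K\cap\mathcal W$ is served well by one of its outputs.

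**Lemma 5** (meeting a linear target)**.** *Let $\lambda$ be a rational linear form, and let $\mathcal A$ be a polynomial-time algorithm mapping positive rational vectors in $\mathcal W$ to feasible solutions. Without further queries, one can compute in polynomial time a list of feasible solutions with the following property. If*
$$u(\mathcal A(u))\le\lambda(u)\qquad\text{for all positive rational }u\in K\cap\mathcal W,\tag{2}$$
*then some listed solution $x$ satisfies $w(x)\le\lambda(w)$.*

**Proof.** Apply Lemma 2 to the following procedure. If $u$ violates an inequality defining $K$ or $\mathcal W$, or an inequality $u_e\ge1$, return that inequality. Otherwise add $x=\mathcal A(u)$ to the list. If $u(x)\le\lambda(u)$, return the inequality $u(x)-\lambda(u)\ge1$. If not, give up.

Under (2), the procedure never gives up, so the collected system has no solution. If every listed $x$ had $w(x)>\lambda(w)$, a sufficiently large multiple of $w$ would be a solution. □

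The target we want is $\lambda(u)=\alpha\,u(y^*)$, where $y^*$ is the optimum for $w$. There are exponentially many possibilities for $y^*$, but a survey leaves only polynomially many possibilities for this target.

### 4.1. Approximate Solutions

**Theorem 2.** *Suppose a problem has a polynomial-time $\alpha$-approximation algorithm for known weights. For every $\epsilon\in(0,1]$, an $\alpha(1+\epsilon)$-approximate solution can be computed at high-low cost*
$$O\big\langle0,\;m\epsilon^{-7}\log^8(m/\epsilon)\big\rangle,$$
*in time polynomial in the instance and in $1/\epsilon$. The queries do not depend on the problem.*

**Proof.** Compute an $\epsilon'$-survey with $\epsilon'=\epsilon/8$. For each representative $R$, apply Lemma 5 to the given algorithm and to
$$\lambda_R(u)=\alpha(1+\epsilon')\,u(R).$$
Among all listed solutions, output one whose representative comes first.

Let $y^*$ be optimal for $w$, and consider $R=\mathrm{rep}(y^*)$. For every positive rational $u\in K\cap\mathcal W$, the algorithm returns a solution of $u$-weight at most $\alpha u(y^*)\le\lambda_R(u)$. So (2) holds, and some listed $x$ satisfies
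$$w(x)\le\lambda_R(w)\le\alpha(1+\epsilon')^2w(y^*).$$
By (1), the output has weight at most $(1+\epsilon')^2w(x)$. Finally, $(1+\epsilon')^4\le1+\epsilon$. □

**Remark 2.** *Reversing the inequalities gives the same theorem for maximization. A randomized algorithm can be used after the usual amplification by repetition, since it is run only on known vectors.*

Because the dependence on $1/\epsilon$ is polynomial, the loss can often be removed.

**Corollary 1.** *Suppose a minimization problem has a polynomial-time $\alpha$-approximation algorithm for all non-negative weights, where $\alpha\ge1+1/\mathrm{poly}(m)$. Then it has a polynomial-time $\alpha$-approximation algorithm that uses only low-cost queries.*

**Proof.** Given $u$, run the algorithm once for each $e$ with $u_e$ replaced by zero, and keep the best output under $u$. Let $y$ be optimal for $u$, and let $e$ be its heaviest element. (If $\emptyset\in\mathcal F$, one unmodified run finds it.) The run for $e$ returns a solution of weight at most
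$$u_e+\alpha(u(y)-u_e)\le\alpha(1-\epsilon)u(y),\qquad\text{where }\epsilon=\frac{\alpha-1}{\alpha m}.$$
Apply Theorem 2 to this modified algorithm, with the same $\epsilon$. □

**Corollary 2** ($k$-medoids)**.** *Let $\alpha$ be any constant ratio achievable in polynomial time for metric $k$-medoids. For fixed $\epsilon>0$, the ratio $\alpha+\epsilon$ is achievable in polynomial time on all $n$-point metrics at high-low cost $O\langle0,n^2\log^8n\rangle$.*

**Proof.** Let $E$ be the set of pairs of points and $\mathcal W$ the cone of metrics. Represent a clustering by the pairs joining points to their medoids, and apply Theorem 2. □

### 4.2. Exact Solutions in Stable Instances

Even in a stable instance, a $(1+\epsilon)$-approximation may differ from the optimum on light elements. We therefore improve a solution repeatedly, and apply the survey to its *difference* from the optimum.

**Definition 3** (improver)**.** *Let $\gamma\ge1$ and $\kappa\in(0,1]$. A $(\gamma,\kappa)$-improver is a polynomial-time algorithm that, given a positive rational $u\in\mathcal W$ and $z\in\mathcal F$, returns $x\in\mathcal F$ such that*
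$$u(z)-u(x)\ge\kappa\big(u(z\setminus y)-\gamma\,u(y\setminus z)\big)\qquad\text{for all }y\in\mathcal F.$$

Every exact algorithm is a $(1,1)$-improver. For NP-hard problems, improvers arise from rounding schemes of the kind used in [2,17,18].

**Observation 1.** *Suppose we can optimize over a relaxation $Q\subseteq[0,1]^E$ of $\mathcal F$. Suppose also that, for each $q\in Q$, we can list in polynomial time a distribution over feasible solutions $x$ with $\Pr[e\in x]\le\alpha q_e$ and $\Pr[e\notin x]\ge(1-q_e)/\beta$, where $\alpha,\beta\ge1$. Then*
$$\mathbb E[u(z)-u(x)]\ge\frac1\beta\Big(\sum_{e\in z}u_e(1-q_e)-\alpha\beta\sum_{e\notin z}u_eq_e\Big).$$
*Maximizing the right-hand side over $Q$ and taking the best listed solution gives an $(\alpha\beta,1/\beta)$-improver.*

**Theorem 3.** *Suppose we are given a $(\gamma,\kappa)$-improver and one feasible solution. For $\delta\in(0,1]$, the optimum of every $\gamma(1+\delta)$-stable instance can be computed at high-low cost*
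$$O\Big\langle0,\;m\Big(\frac{\log m}{\kappa\delta}\Big)^{O(1)}\Big\rangle,$$
*in time polynomial in the instance and in $1/(\kappa\delta)$.*

**Proof.** Compute an $\epsilon$-survey with $\epsilon=\kappa\delta^2/600$. Let $y^*$ be the optimum, and let $g(x)=w(x)-w(y^*)$. Stability gives $w(y^*\setminus x)\le w(x\setminus y^*)/(1+\delta)$. Hence every feasible $x$ satisfies
$$\frac\delta4\,w(x\triangle y^*)\le g(x)\le w(x\setminus y^*).\tag{3}$$
We describe an iteration that replaces the current solution $z$ by a solution $z'$ with
$$g(z')\le e^{-\kappa\delta/8}g(z).\tag{4}$$

*Finding a better solution.* For each pair $R,R'$ of representatives, apply Lemma 5 to the improver at $z$ and to
$$\lambda(u)=u(z)-\kappa\Big(\frac{u(R)}{1+\epsilon}-\gamma(1+\epsilon)u(R')\Big).$$
Let $\mathcal L$ consist of $z$ and all listed solutions.

Consider $R=\mathrm{rep}(z\setminus y^*)$ and $R'=\mathrm{rep}(y^*\setminus z)$. Condition (2) follows from (1) and Definition 3. Moreover, by (1) and stability,
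$$w(z)-\lambda(w)\ge\kappa\,w(z\setminus y^*)\Big(\frac1{(1+\epsilon)^2}-\frac{(1+\epsilon)^2}{1+\delta}\Big)\ge\kappa\,w(z\setminus y^*)\Big(\frac\delta2-5\epsilon\Big)\ge\frac{\kappa\delta}4\,g(z).$$
So some $x^\circ\in\mathcal L$ has $g(x^\circ)\le e^{-\kappa\delta/4}g(z)$.

*Selecting a solution.* Define a tournament on $\mathcal L$ in which $x$ beats $x'$ if $\mathrm{rep}(x\setminus x')$ precedes $\mathrm{rep}(x'\setminus x)$, with ties broken arbitrarily. If $x$ beats $x'$, then $w(x\setminus x')\le(1+\epsilon)^2w(x'\setminus x)$. Together with (3), this gives
$$g(x)-g(x')\le3\epsilon\,w(x\triangle x')\le\theta\,(g(x)+g(x')),\qquad\text{where }\theta=\frac{12\epsilon}\delta=\frac{\kappa\delta}{50}.$$
Therefore $g(x)\le e^{3\theta}g(x')$.

Let $z'$ be a solution with the most wins. By a classical observation of Landau, it reaches every other vertex of the tournament in at most two steps. Hence $g(z')\le e^{6\theta}g(x^\circ)$, which proves (4).

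*Termination.* Let $I=\lceil8\ln(8m/\delta)/(\kappa\delta)\rceil$. If $z\ne y^*$, let $f$ be the heaviest element of $z\triangle y^*$, so that $g(z)\le mw_f$. After $I$ iterations, $g$ is at most $\delta w_f/8$, and it never increases. By (3), all later solutions agree with $y^*$ on $f$. Thus $z=y^*$ after $mI$ iterations. □

**Remark 3.** *Stability for clustering in [1,2] refers to the partition and to metric perturbations, so it differs from Definition 1. The algorithm for 2-stable clustering instances is already ordinal [1]. Lemma 1 alone therefore solves them with no high-cost operation.*

## 5. Exact Solutions without Stability

The loss in Theorem 2 is inverse polynomial, and one might hope to remove it also for $\alpha=1$. Polynomially many comparisons always contain enough information [13]. We show that they cannot always be found efficiently.

In this section, $n$ is a sufficiently large security parameter, $q$ is the least prime above $n^8$, and $D$ is the least power of two above $n^4$.

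**Assumption 1** (LWE)**.** *For some distribution $\chi$ on the integers in $[-n^2,n^2]$, no randomized polynomial-time algorithm distinguishes the following two distributions of $(a_i,b_i)_{i\le D}$ with advantage $1/2$ for all large $n$. In both, the $a_i\in\mathbb Z_q^n$ are independent and uniform.*

- *Planted: $b_i=\langle a_i,s\rangle+\varepsilon_i\bmod q$, for a uniform $s\in\{\pm1\}^n$ and independent $\varepsilon_i\sim\chi$.*
- *Uniform: the $b_i\in\mathbb Z_q$ are independent and uniform.*

By the reductions for binary secrets [22,23], this follows from the usual LWE assumption with polynomial modulus [21].

**Theorem 4.** *There is a minimization problem with the following properties.*

1. *It can be solved exactly in polynomial time for all known rational weights.*
2. *Under Assumption 1, no randomized polynomial-time algorithm with access to $O_H$ and $O_L$ finds an optimum with probability $2/3$ on all instances with positive integer weights of polynomial bit length.*

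**Remark 4** (main intuition)**.** *The feasible family consists of many "decoys" and a hidden solution that encodes $s$. Any weight vector under which the hidden solution beats all decoys reveals $s$, so the problem is easy with known weights. In the hard weight vector, each bit of $s$ tells which of two quantities is smaller. The decoys display these quantities only at widely separated scales, where their order is uninformative. A hash prevents queries from bringing them to a common scale.*

### 5.1. The Construction

Let $\|\cdot\|$ denote the distance to the nearest integer. Let $\sigma$ be the power of two in $[2/q,4/q)$, and let $Q_j=2^{jn}$ for $1\le j\le2n$.

An instance is specified by pairs $(a_i,b_i)_{i\le D}$ and integers $\xi_{ij}\in\{0,\dots,\sigma Q_j-1\}$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Call $s\in\{\pm1\}^n$ *valid* if $\|(b_i-\langle a_i,s\rangle)/q\|\le n^2/q$ for all $i$.

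**Main coordinates.** There is a coordinate $t$, and a coordinate $(j,r)$ for each $1\le j\le2n$ and $0\le r\le jn$. This makes $O(n^3)$ coordinates, with unit vectors $\mathbf e_t$ and $\mathbf e_{j,r}$. For an integer vector $v$ on them, let
$$Z_j(v)=\sum_r2^rv_{j,r}.$$
For $1\le l\le n$, the indices $2l-1$ and $2l$ are *partners*, and $\bar\jmath$ denotes the partner of $j$. A vector $s$ *chooses* $2l-1$ if $s_l=1$, and $2l$ otherwise. Define
$$v_s=2\sum_{j\text{ chosen by }s}\mathbf e_{j,0}-\mathbf e_t.$$
Let $\mathcal B$ consist of all vectors of the forms
$$\mathbf e_{j,0}+\mathbf e_{\bar\jmath,0}-\mathbf e_t,\qquad2\mathbf e_{j,r}-\mathbf e_{j,r+1}\quad(r<jn),\qquad\mathbf e_{j,jn}.$$

**The hash.** Let $f_i\in\mathbb Z_q$ satisfy $(n-1)f_i\equiv-b_i\pmod q$. For $j\in\{2l-1,2l\}$, put
$$\theta_{ij}=\frac{\lceil Q_j(f_i\pm a_{il})/q\rceil+\xi_{ij}}{Q_j},$$
with the sign $+$ for odd $j$ and $-$ for even $j$. This is a multiple of $1/Q_j$ within distance $\sigma$ of $(f_i\pm a_{il})/q$. Define the linear form
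$$\theta_i(v)=\sum_jZ_j(v)\,\theta_{ij}+\frac{2f_i}q\,v_t.$$
Direct substitution gives
$$\|\theta_i(v)\|\le2\sigma\ \text{ for }v\in\mathcal B,\qquad\|\theta_i(v_s)\|\le\frac{2n^2}q+2n\sigma\ \text{ for valid }s.\tag{5}$$
Let $\Theta$ be the integer matrix whose row $i$ is obtained by reducing the coefficients of $\theta_i$ modulo one, multiplying by $q$, and rounding. Its entries lie in $[0,q]$, and every integer vector $v$ satisfies
$$\big\|(\Theta v)_i/q-\theta_i(v)\big\|\le\|v\|_1/q.\tag{6}$$

**Profiles.** Let $H$ be the $D\times D$ Sylvester–Hadamard matrix. A *profile* is an integer vector $z=(v,k,\eta,\eta_0)$, where $v$ is indexed by the main coordinates, $k,\eta\in\mathbb Z^D$, and $\eta_0\in\mathbb Z$. Its *residue* is $h=\Theta v-qk$.

Let $\psi_0(z)$ be the sum of all coordinates of $z$, and let $\psi_i(z)=\eta_i-(Hh)_i$ for $1\le i\le D$. A profile is *consistent* if all these forms vanish. A consistent profile is determined by $(v,k)$. The *lift* of $v$ is the consistent profile in which $k$ is obtained by rounding $\Theta v/q$ to a nearest integer vector.

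The *decoy profiles* are the zero profile, the lifts of $6nv$ for $v\in\mathcal B$, and the consistent profiles with $v=0$ and $k=\pm\mathbf e_i$. For valid $s$, let $z_s$ be the lift of $v_s$.

All vectors just lifted have $\ell_1$-norm at most $18n$. By (5) and (6), their residues have entries of size $O(n^2)$, and so
$$\|h\|_1=O(n^6)\le q/2.\tag{7}$$
It follows that coordinate $\beta$ of any decoy profile or any $z_s$ has absolute value at most $\Gamma_\beta$. Here $\Gamma_\beta=19n$ for the coordinates of $v$ and $k$, $\Gamma_\beta=q$ for those of $\eta$, and the bound for $\eta_0$ is the sum of all the other bounds.

**Feasible solutions.** For each coordinate $\beta$, the ground set has a *block* of $N_\beta=c_0\Gamma_\beta$ elements, where $c_0$ is an even constant. A set *has profile $z$* if it contains $N_\beta/2+z_\beta$ elements of each block $\beta$.

We choose $c_0$ so that each block supports an efficient code, which maps $s\in\{\pm1\}^n$ to a subset of size $N_\beta/2$ and can be decoded efficiently from $6\Gamma_\beta$ errors. It suffices to take an asymptotically good binary code with efficient decoding [24] and append to each codeword its complement.

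The feasible solutions are:

- the *decoys*, which are all sets that have a decoy profile;
- one set $Y_s$ of profile $z_s$ for each valid $s$. In block $\beta$, it is obtained from the codeword of $s$ by adding or removing $|(z_s)_\beta|$ elements according to a fixed rule.

The ground set has size polynomial in $n$.

### 5.2. The Problem Is Easy with Known Weights

**Lemma 6.** *From a rational linear form $\lambda$ on profiles, one can compute in polynomial time a vector $\hat s$ with the following property. If $s$ is valid and $\lambda(z_s)<\lambda(z)$ for every decoy profile $z$, then $s=\hat s$.*

**Proof.** A consistent profile depends linearly on $(v,h)$. So we can compute $\pi$ and $\nu$ such that $\lambda(z)=\pi\cdot v+\nu\cdot h/q$ on consistent profiles. From each pair of partners, let $\hat s$ choose the index $j$ with the smaller $\pi_{j,0}$.

Let $s$ be as in the statement, and put $\zeta=-\lambda(z_s)$. The zero profile gives $\zeta>0$, and the profiles with $k=\pm\mathbf e_i$ give $|\nu_i|<\zeta$. By (7), the residue term has absolute value at most $\zeta/2$ on $z_s$ and on the lifted decoy profiles. With $\mu=\zeta/(4n)$, we obtain
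$$\pi\cdot v_s\le-\zeta/2,\qquad\pi\cdot v>-\mu\quad\text{for all }v\in\mathcal B.$$
In particular, $\pi_{j,jn}>-\mu$ and $2\pi_{j,r}>\pi_{j,r+1}-\mu$. Downward induction on $r$ gives $\pi_{j,0}>-\mu$ for all $j$.

If $s$ chooses $j$, it follows that
$$2\pi_{j,0}\le\pi_t-\frac\zeta2+2(n-1)\mu<\pi_t-\mu<\pi_{j,0}+\pi_{\bar\jmath,0}.$$
Hence $\hat s$ also chooses $j$. □

**Lemma 7.** *An optimal solution for any known rational weight vector $c$ can be found in polynomial time.*

**Proof.** We find a best decoy by trying each decoy profile with the lightest elements of every block. It remains to list polynomially many candidates that include every valid $s$ for which $Y_s$ is strictly lighter than all decoys. Validity can then be checked directly.

Consider one block, and drop the index $\beta$ from $N$ and $\Gamma$. Sort the block by $c$. Let $L$ be its first $N/2$ elements, and let $\lambda_\beta$ be the weight of the last of these. Every subset $T$ of the block satisfies
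$$c(T)=c(L)+\big(|T|-N/2\big)\lambda_\beta+\mathrm{ex}(T),\qquad\mathrm{ex}(T)=\sum_{e\in T\triangle L}|c_e-\lambda_\beta|.\tag{8}$$
Let $\omega$ be the maximum of $|c_e-\lambda_\beta|$ over the $2\Gamma$ middle elements. For every size within $\Gamma$ of $N/2$, the lightest set of that size has $\mathrm{ex}\le\Gamma\omega$.

Now let $T$ be the part of $Y_s$ in this block. There are two cases.

- If $|T\triangle L|<5\Gamma$, then $L$ is within distance $6\Gamma$ of the codeword of $s$. Decoding $L$ gives $s$.
- Otherwise, both $T\setminus L$ and $L\setminus T$ have at least $2\Gamma$ elements. Take the one on the side where $\omega$ is attained. At least $\Gamma$ of its elements lie outside the middle, and each contributes at least $\omega$. Hence $\mathrm{ex}(T)\ge\Gamma\omega$.

Suppose the second case holds in every block and $Y_s$ is strictly lighter than all decoys. Summing (8) over the blocks shows that $\lambda(z)=\sum_\beta\lambda_\beta z_\beta$ satisfies the hypothesis of Lemma 6. So it suffices to list one decoded vector per block, together with $\hat s$. □

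### 5.3. Ordinal Queries Reveal Nothing

A query $(A,B)$ defines a profile $z$, where $z_\beta$ is the number of elements of $A$ in block $\beta$ minus that of $B$. Thus $|z_\beta|\le N_\beta$.

Given a valid $s$, let $u_j=1$ if $s$ chooses $j$, and $u_j=2n$ otherwise. Define
$$U_s(v)=\sum_ju_jZ_j(v)+(2n+1)v_t,\qquad W_s(z)=U_s(v)+\sum_{i=0}^DJ^{D+1-i}\psi_i(z).$$
Here $J$ is an integer of polynomial bit length, independent of $s$, that exceeds $2|U_s(v)|$ and all $2|\psi_i(z)|$ for every query profile.

Give each element of block $\beta$ the weight $W_s(\mathbf e_\beta)$. Then $w(A)-w(B)=W_s(z)$. If $z$ is inconsistent, this number has the sign of the first non-zero $\psi_i(z)$. In particular, all weights are positive, because $\psi_0(\mathbf e_\beta)=1$.

We have $U_s(v_s)=-1$, whereas $U_s\ge0$ on $\mathcal B$. So $Y_s$ is strictly lighter than every decoy, and every optimum has the form $Y_{s'}$ for a valid $s'$.

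It remains to treat consistent queries. Write $Z_j(v)=n_jQ_j+Z'_j$, with $n_j$ an integer and $-Q_j/2<Z'_j\le Q_j/2$.

**Definition 4.** *A vector $v$ is tame if $|Z'_j|<1/\sigma$ and $Z'_j=Z'_{\bar\jmath}$ for every $j$.*

**Lemma 8.** *A consistent query whose vector $v$ is tame can be answered in polynomial time without knowing $s$.*

**Proof.** Since $u_j+u_{\bar\jmath}=2n+1$, we have
$$W_s(z)=U_s(v)=\sum_jn_ju_j2^{jn}+(2n+1)\Big(v_t+\sum_{l=1}^nZ'_{2l}\Big).$$
The numbers $n_j$, $u_j$, $Z'_j$ and $v_t$ are polynomially bounded, and $u_j\ge1$. So the sign is that of the non-zero $n_j$ of largest index. If all $n_j$ vanish, the sign is that of the last term. □

**Lemma 9.** *Suppose the pairs $(a_i,b_i)$ and the integers $\xi_{ij}$ are independent and uniform. With probability $1-o(1)$, every consistent query has a tame vector $v$.*

**Proof.** Fix a vector $v$ that is not tame and has entries of absolute value at most $19c_0n$. We claim that, for each $i$,
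$$\Pr\big[\|\theta_i(v)\|\ge1/8\big]\ge1/4.\tag{9}$$
Modulo one, we may replace each $Z_j(v)$ in $\theta_i(v)$ by $Z'_j$.

*Case 1: some $|Z'_j|\ge1/\sigma$.* Condition on everything except $\xi_{ij}$. Then $\theta_i(v)$ is uniform on an arithmetic progression with step $\mu=|Z'_j|/Q_j\le1/2$ and with $M=\sigma Q_j\ge1/\mu$ terms. The integer $r=\lceil1/(4\mu)\rceil$ satisfies $r\le M/2$ and $r\mu\in[1/4,3/4]$. So among two terms that are $r$ positions apart, at least one is at distance $1/8$ or more from the integers. There are at least $M/2$ such pairs, and each term belongs to at most two. This proves (9).

*Case 2: all $|Z'_j|<1/\sigma$.* Then $0<|Z'_{2l-1}-Z'_{2l}|<q$ for some $l$. Condition on everything except $a_{il}$. Modulo one, and up to a rounding error of $O(q2^{-n})$, the value $\theta_i(v)$ is a constant plus $(Z'_{2l-1}-Z'_{2l})a_{il}/q$. Since $q$ is prime, this last term is uniform on the multiples of $1/q$ modulo one. Again (9) follows.

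The events in (9) are independent for different $i$. By a Chernoff bound, at least $D/5$ of them occur, except with probability $e^{-\Omega(n^4)}$. There are only $e^{O(n^3\log n)}$ vectors $v$. So with probability $1-o(1)$, this holds for all of them.

Suppose now that such a $v$ belongs to a consistent query. We have $\|v\|_1/q=O(n^{-4})$. By (6), at least $D/5$ entries of the residue satisfy $|h_i|\ge q/9$, whatever the integer vector $k$ is. Therefore
$$\|\eta\|_\infty\ge\frac{\|Hh\|_2}{\sqrt D}=\|h\|_2\ge\frac q9\sqrt{D/5}>c_0q.$$
This is impossible, because the blocks of $\eta$ have only $c_0q$ elements. □

### 5.4. Putting Things Together (Proof of Theorem 4)

The first claim is Lemma 7. For the second, suppose that such an ordinal algorithm exists. We may assume that it uses only $O_H$, from which $O_L$ can be simulated.

Given $(a_i,b_i)_{i\le D}$, choose the $\xi_{ij}$ uniformly and run the algorithm on the resulting instance, up to its time bound. Answer inconsistent queries by the first non-zero $\psi_i$, and tame consistent queries by Lemma 8. Report "planted" in either of the following cases, and "uniform" otherwise:

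1. The algorithm asks a consistent query that is not tame.
2. Decoding the first block of its output gives a valid vector.

In the planted case, the secret $s$ is valid, and all our answers are correct for the weights $W_s$. Unless the first case occurs, the execution is a genuine one. Every optimum is some $Y_{s'}$, which decodes to the valid vector $s'$. So we report "planted" with probability at least $2/3$.

In the uniform case, the first event has probability $o(1)$ by Lemma 9. A valid vector exists with probability at most $2^n((2n^2+1)/q)^D=o(1)$. The advantage is therefore at least $2/3-o(1)$, contradicting Assumption 1. □

## 6. Conclusions, Extensions, and Open Questions

For objectives that are sums of weights, comparisons of sums support every efficient approximation guarantee that numbers support. They also support exact algorithms on stable instances. Without stability they can fail, even for a polynomial-time solvable problem. Stability thus has a second role in the ordinal setting, besides making NP-hard problems tractable.

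### 6.1. Query Model

- One survey serves all problems on the same weights. For example, it serves $k$-medoids for every $k$ and the traveling salesman problem on the same metric.
- Our queries may involve large sets. Some must do so, since comparisons of sets of bounded size cannot tell whether one element outweighs many light ones.
- With arithmetic access to the weights, Frank and Tardos [25] compute in polynomial time an integer vector that preserves every comparison of sums. By Theorem 4, such a vector cannot be computed efficiently from the comparisons themselves, under Assumption 1.

### 6.2. Error Model

- Noise enters only through Lemma 1. Any method for simulating exact comparisons can take its place.
- If errors are unaffected by padding, Lemma 1 does not apply. Our algorithms then use nearly linearly many high-cost queries for fixed $\epsilon$. Theorem 4 is unaffected.

### 6.3. Open Questions

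- Determine the optimal dependence on $\epsilon$ and $\log m$ in Theorem 1, and the number of high-cost queries needed when padding does not help.
- Theorem 3 needs an improver, which gives a guarantee on every admissible weight vector. Determine what can be transferred from an algorithm that is correct only on stable inputs.
- Prove Theorem 4 from $\mathrm P\ne\mathrm{NP}$, or for a classical combinatorial problem.
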